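# Exact Rates of Error Feedback Algorithms under Heterogeneous Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback allows distributed gradient methods to converge when messages are compressed. For general contractive compressors, tight rates have been proved only when all agents have the same smoothness and strong-convexity constants. This paper removes that restriction. For any number of agents and arbitrary local constants, we determine the best worst-case rate and the unique best step size of Error Feedback 21 (EF21). We do the same for classic Error Feedback (EF) when the agents share a minimizer. The matching lower bounds concern the iterates themselves, hold for every step size, and involve no class of Lyapunov functions. Whenever two local condition numbers differ, optimally tuned EF21 is strictly faster than optimally tuned EF. We also revisit the empirical laws of Berg Thomsen, Taylor and Dieuleveut. Their cubic rate is a valid upper bound for any number of agents, but their rate, Lyapunov function and step size are not optimal in general.

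## 1. Introduction

A server and $n$ agents cooperate to solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).$$
Agent $i$ holds $f_i$, which is $L_i$-smooth and $\mu_i$-strongly convex, with $0<\mu_i<L_i$. To save bandwidth, each agent passes its messages through a possibly random compressor $\mathcal C$.

**Assumption 1.1 (Contractive compressor).** There is $\epsilon\in(0,1)$ such that $\mathbb E\|x-\mathcal C(x)\|^2\le\epsilon\|x\|^2$ for all $x$. The randomness is fresh at each round and may be shared between agents.

We study the two standard ways of correcting compression errors. A bar denotes an average over agents, and $\eta>0$ is the step size.

**Algorithm 1 (EF; Seide et al., 2014).** Set $e_0^{(i)}=0$ and iterate
$$m_k^{(i)}=\mathcal C\big(e_k^{(i)}+\eta\nabla f_i(x_k)\big),\qquad e_{k+1}^{(i)}=e_k^{(i)}+\eta\nabla f_i(x_k)-m_k^{(i)},\qquad x_{k+1}=x_k-\bar m_k .$$

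**Algorithm 2 (EF21; Richtárik et al., 2021).** Set $d_0^{(i)}=\mathcal C(\nabla f_i(x_0))$ and iterate
$$x_{k+1}=x_k-\eta\bar d_k,\qquad d_{k+1}^{(i)}=d_k^{(i)}+\mathcal C\big(\nabla f_i(x_{k+1})-d_k^{(i)}\big).$$

Berg Thomsen et al. (2026) found the optimal step size and rate of both methods when all pairs $(\mu_i,L_i)$ coincide. For unequal pairs, their proofs require a deterministic linear compressor. For general compressors they proposed numerically supported *empirical laws*: a step size, a Lyapunov function and, for $n=2$, a cubic equation for the rate.

### 1.1 Contributions

We solve the optimal tuning problem for arbitrary $n$ and $(\mu_i,L_i)$ under Assumption 1.1. All proofs are analytical and use no computer certificates.

| Question | Berg Thomsen et al. (2026) | This paper |
|---|---|---|
| Optimal rate and step size of EF21 | equal constants | all constants (Theorem 3.1) |
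| Optimal rate and step size of EF, shared minimizer | equal constants | all constants (Theorem 3.3) |
| EF versus EF21, unequal condition numbers | empirically equal for $n=2$ | EF21 strictly faster (Corollary 3.4) |
| Cubic rate | empirically optimal for $n=2$ | valid for all $n$, tight exactly when condition numbers agree (Theorem 4.1) |

*Table 1. Results for general contractive compressors.*

**Detailed contributions and outline.**

1. Section 3.1 gives the optimal rate of EF21 through a quadratic equation. Beyond the averages of $\mu_i$ and $L_i$, heterogeneity enters this equation through a single number.
2. Section 3.2 gives the optimal rate of EF as a maximum over $n$ points in the plane, and separates the two methods.
3. Section 4 gives a bound for every step size. It settles the status of the empirical laws and identifies exactly which step sizes guarantee linear convergence.

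## 2. Background

### 2.1 Related Work

Convergence of EF under contractive compression was studied by Stich et al. (2018) and Karimireddy et al. (2019). Beznosikov et al. (2023) proved a distributed linear rate when the local minimizers coincide. EF21 converges linearly without that condition (Richtárik et al., 2021).

Richtárik et al. (2024) improved the dependence of the EF21 bounds from the quadratic mean of the $L_i$ to their arithmetic mean. They did so by weighting the error of agent $i$ by $1/L_i$. We use their idea of agent-dependent weights, with different weights.

The closest works are the tight single-agent analysis of Berg Thomsen et al. (2025) and its multi-agent extension (Berg Thomsen et al., 2026). The Lyapunov function and the two-agent cubic examined in Section 4 are due to the latter. Both papers build on the automated Lyapunov analysis of Taylor et al. (2018).

Our certificates were guided by the frequency-domain view of optimization methods (Lessard et al., 2016) and by the multipliers of Zames and Falb (1968). The disks in Section 3.2 are those of the scaled relative graph (Ryu et al., 2022). No result from these three works is needed in the proofs.

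### 2.2 Assumptions and Notations

Write $\operatorname{avg}$ for $\frac1n\sum_i$, and set
$$s=\sqrt\epsilon,\qquad \Sigma_i=L_i+\mu_i,\qquad \Delta_i=L_i-\mu_i,\qquad \kappa_i=L_i/\mu_i .$$
The symbols $\mu,L,\Sigma,\Delta$ denote the averages of $\mu_i,L_i,\Sigma_i,\Delta_i$, and $\kappa=L/\mu$. The minimizer of $f$ is $x_\star$.

We use two standard facts (Nesterov, 2004, Theorems 2.1.5 and 2.1.12). A convex $1$-smooth function $\varphi$ satisfies
$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\tfrac12\|\nabla\varphi(y)-\nabla\varphi(x)\|^2. \tag{1}$$
If $X=x-y$ and $u_i=\nabla f_i(x)-\nabla f_i(y)$, then
$$\langle u_i-\mu_iX,\ u_i-L_iX\rangle\le0. \tag{2}$$

For $|B|<A\le C$, let $Z(A,B,C)$ be the positive root of
$$(A+sC)z^2-(1-\epsilon)Bz-(\epsilon A+sC)=0. \tag{3}$$
The left side is negative at $z=s$ and positive at $z=1$, so $s<Z<1$.

### 2.3 Methodology

The *worst-case rate* of a method $\mathcal M$ with step size $\eta$ is
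$$\rho_{\mathcal M}(\eta):=\sup\ \limsup_{k\to\infty}\big(\mathbb E\|x_k-x_\star\|^2\big)^{1/k}.$$
The supremum runs over dimensions, admissible functions, admissible compressors and starting points. Any Lyapunov function that controls $\|x_k-x_\star\|^2$ has contraction factor at least $\rho_{\mathcal M}(\eta)$. One that attains this value is therefore optimal among all such functions.

We analyze both methods in the following variables. A superscript $+$ on a state variable denotes its value at iteration $k+1$.

| | $X$ | $u_i$ | $g$ | $r_i$ |
|---|---|---|---|---|
| EF21 | $x_k-x_{k+1}$ | $\nabla f_i(x_k)-\nabla f_i(x_{k+1})$ | $\nabla f(x_k)$ | $\nabla f_i(x_k)-d_k^{(i)}$ |
| EF | $x_k-x_\star$ | $\nabla f_i(x_k)$ | $(x_k-x_\star-\bar e_k)/\eta$ | $-e_k^{(i)}/\eta$ |

Conditionally on the current state, both methods satisfy
$$X=\eta(g-\bar r),\qquad g^+=g-\bar u,\qquad \mathbb E\|r_i^+\|^2\le\epsilon\|r_i-u_i\|^2. \tag{4}$$
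Inequality (2) holds for EF21, and it holds for EF when the minimizer is shared.

## 3. Main Results

### 3.1 Error Feedback 21

Define
$$\Lambda:=\min_{0<t<1}\ \operatorname{avg}\sqrt{\frac{\mu_i^2}{t}+\frac{L_i^2}{1-t}} . \tag{5}$$
The objective is strictly convex and tends to infinity at both endpoints. Let $\theta$ be its minimizer, and set $\lambda_i=\sqrt{\mu_i^2/\theta+L_i^2/(1-\theta)}$. Cauchy–Schwarz gives $\lambda_i\ge\Sigma_i$, with equality exactly when $\theta=\mu_i/\Sigma_i$. Thus $\Lambda\ge\Sigma$, with equality exactly when all $\kappa_i$ agree.

**Theorem 3.1.** *Let Assumption 1.1 hold, with no condition on the local minimizers. Set $z=Z(\Sigma,\Delta,\Lambda)$, so that*
$$\rho_\star:=z^2=\left(\frac{(1-\epsilon)\Delta+\sqrt{(1-\epsilon)^2\Delta^2+4(\Sigma+s\Lambda)(\epsilon\Sigma+s\Lambda)}}{2(\Sigma+s\Lambda)}\right)^2,$$
*and set*
$$\eta_\star:=\frac{z^2-\epsilon}{z}\left[(1-\theta)\,\mu\,\frac{z-\epsilon}{1-z}+\theta\,L\,\frac{z+\epsilon}{1+z}\right]^{-1}.$$

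*(i) At step size $\eta_\star$, EF21 satisfies $\mathbb E\mathcal V_{k+1}\le\rho_\star\,\mathbb E\mathcal V_k$, where*
$$\mathcal V_k=G(x_k)+\operatorname{avg}\frac{\Lambda}{\lambda_i}\big\|\nabla f_i(x_k)-d_k^{(i)}\big\|^2 .$$
*The function $G$ is given in (15). For a constant $C$ depending only on $\epsilon$ and the $(\mu_i,L_i)$,*
$$\frac{\epsilon(1-\rho_\star)}{\rho_\star}\|\nabla f(x)\|^2\le G(x)\le C\|x-x_\star\|^2 .$$

*(ii) We have $\rho_{\rm EF21}(\eta_\star)=\rho_\star$, and $\rho_{\rm EF21}(\eta)>\rho_\star$ for every other $\eta>0$. These lower bounds hold already for quadratics on $\mathbb R^3$ and one deterministic compressor common to all agents.*

The proof is in Appendix A.3.

When all $\kappa_i$ agree, (3) becomes $z^2-(1-s)\frac{\kappa-1}{\kappa+1}z-s=0$, and $\eta_\star$ equals
$$\eta_0:=\frac2\Sigma\cdot\frac{1-s}{1+s}.$$
For equal constants, these are the rate and step size in the main theorem of Berg Thomsen et al. (2026).

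When the $\kappa_i$ differ, $\rho_\star$ is strictly larger than the single-agent rate for the averaged constants. The worst case then couples a monotone mode of curvature $\mu_i$ with an alternating mode of curvature $L_i$. The compressor moves error from one mode to the other, by a different amount for each agent.

### 3.2 Classic Error Feedback under Statistical Homogeneity

EF can cycle when the local minimizers differ (Berg Thomsen et al., 2026). Every statement about EF below, including the definition of $\rho_{\rm EF}$, is therefore made under the following assumption.

**Assumption 3.2 (Statistical homogeneity).** $\nabla f_i(x_\star)=0$ for every $i$.

Let $\mathcal B_i\subset\mathbb C$ be the closed disk with diameter $[\mu_i,L_i]$.

**Theorem 3.3.** *Let Assumptions 1.1 and 3.2 hold. Writing $v=\operatorname{avg}v_i$, define*
$$\rho_\diamond:=\max_{v_i\in\mathcal B_i}\ Z\big(|v|,\ \operatorname{Im}v,\ \operatorname{avg}|v_i|\big)^2 .$$
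*Fix a maximizer, and set*
$$\eta_\diamond:=\frac{(\rho_\diamond-\epsilon)(1-\rho_\diamond)}{\rho_\diamond(1-\epsilon)\operatorname{Re}v}.$$

*(i) At step size $\eta_\diamond$, EF satisfies $\mathbb E\mathcal V_{k+1}\le\rho_\diamond\,\mathbb E\mathcal V_k$, where*
$$\mathcal V_k=s\|x_k-x_\star-\bar e_k\|^2+\operatorname{avg}\frac{|v|}{|v_i|}\big\|e_k^{(i)}\big\|^2 .$$

*(ii) We have $\rho_{\rm EF}(\eta_\diamond)=\rho_\diamond$, and $\rho_{\rm EF}(\eta)>\rho_\diamond$ for every other $\eta>0$. These lower bounds hold already for piecewise quadratics on $\mathbb R^3$ and one deterministic compressor.*

**Corollary 3.4.** *If all $\kappa_i$ agree, then $\rho_\diamond=\rho_\star$. Otherwise $\rho_\diamond>\rho_\star$.*

The proofs are in Appendices A.4 and A.5.

## 4. The Empirical Laws with Heterogeneous Regularity Parameters

In the variables of Section 2.3, let
$$\mathcal U_\beta:=\beta\|g\|^2+\operatorname{avg}\frac{\Sigma}{\Sigma_i}\|r_i\|^2 .$$
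For EF21, $n\,\mathcal U_s$ is the Lyapunov function proposed in Section 4 of Berg Thomsen et al. (2026), and $\eta_0$ is the step size proposed there. Set
$$K_1=\frac{\operatorname{avg}(\Delta_i^2/\Sigma_i)}{\Sigma},\qquad K_2=\frac{\Delta^2}{\Sigma^2},\qquad \tau=\max_{h\in\{\mu,L\}}\big|1-s-(1+s)\eta h\big| .$$
By Cauchy–Schwarz, $K_1\ge K_2$, with equality exactly when all $\kappa_i$ agree.

**Theorem 4.1.** *For $\eta>0$, let $\hat\rho(\eta)$ be the unique solution $\rho>s$ of*
$$\rho-s=\frac{\rho\,\tau^2}{\rho-s}+s(1+s)\Big(\frac{\eta\Sigma}{2}\Big)^2(K_1-K_2)\frac{\rho}{\rho-\epsilon}. \tag{6}$$
*The following hold for $\mathcal M\in\{\mathrm{EF},\mathrm{EF21}\}$.*

*(i) $\mathbb E\,\mathcal U_s^+\le\hat\rho(\eta)\,\mathcal U_s$.*

*(ii) If all $\kappa_i$ agree, then $\rho_{\mathcal M}(\eta)=\hat\rho(\eta)=\frac14\big(\tau+\sqrt{\tau^2+4s}\big)^2$.*

*(iii) Otherwise, some $\mathcal U_\beta$ with $\beta>s$ has a factor strictly smaller than $\hat\rho(\eta)$.*

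**Corollary 4.2.** *For either method and arbitrary $(\mu_i,L_i)$, we have $\rho_{\mathcal M}(\eta)<1$ if and only if $\eta<\frac2L\cdot\frac{1-s}{1+s}$.*

Both are proved in Appendix A.6.

**The rate law and the Lyapunov law.** Put $\eta=\eta_0$ in (6) and clear denominators. With $r(s)=(1-s)^2/(1+s)$, the result is
$$\rho^3-\big[s(2+s)+r(s)(sK_1+K_2)\big]\rho^2+s^2\big[1+2s+r(s)(K_1+sK_2)\big]\rho-s^4=0 .$$
For $n=2$ this is the empirical cubic. By part (i), its largest root is a valid rate for every $n$. By part (iii), that root is not the optimal rate at $\eta_0$ once two condition numbers differ. The proof also shows that $\hat\rho(\eta)$ is the exact one-step factor of $\mathcal U_s$, so $\mathcal U_s$ is then not optimal either.

**The step-size law.** Take $\epsilon=1/4$ and two agents with $(\mu_i,L_i)=(16,192)$ and $(55,75)$. Then $\theta=1/4$, $(\lambda_1,\lambda_2)=(224,140)$, and (3) reads $1040z^2-294z-533=0$. This gives
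$$\eta_\star\approx3.9400\cdot10^{-3},\qquad\text{whereas}\qquad\eta_0=\tfrac2{507}\approx3.9448\cdot10^{-3}.$$
By Theorem 3.1(ii), $\eta_0$ is not optimal for EF21. The empirical tuning of EControl (Gao et al., 2023) reduces that method to EF21 with step size $\eta_0$, so it is not optimal here either.

The laws are still accurate approximations in this example. The exact rate is $\rho_\star\approx0.7587$ and the cubic gives $0.7599$. This gap is below the 1% improvement threshold used in the original numerical tests. The homogeneous theorem, applied with the common constants $(16,192)$, gives $0.9018$.

## 5. Conclusion

We have determined the optimal constant step size and worst-case rate of EF21 for arbitrary local regularity constants, and those of EF when the minimizer is shared. The two optimal rates coincide exactly when all local condition numbers do.

Two questions remain open here. With unequal condition numbers, we bound the rate at non-optimal step sizes but do not compute it. We also do not decide whether EControl with a positive error coefficient can beat $\rho_\star$.

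## Organization of the Appendix

Appendix A.1 proves an inequality used in both sharp upper bounds. Appendix A.2 builds the worst-case instances. Appendices A.3–A.6 prove the results in the order in which they were stated.

## A. Proofs

### A.1 The compression inequality

For $z\in(s,1)$, set $\rho=z^2$ and
$$c=\frac{\rho-\epsilon}{zs},\qquad \sigma=\frac c\eta,\qquad w_\pm=\frac{c}{1\mp z}+\frac sz=\frac{z\mp\epsilon}{s(1\mp z)},$$
$$w_0=\frac{w_++w_-}2=\frac{z(1-\epsilon)}{s(1-\rho)},\qquad w_1=\frac{w_+-w_-}2=\frac{\rho-\epsilon}{s(1-\rho)} .$$
Then $w_+>w_->1$. Dividing the left side of (3) by $s(1-\rho)$ shows that
$$w_1A-w_0B-C\quad\text{has the sign of}\quad z-Z(A,B,C). \tag{7}$$
Note also that $w_1\Sigma-w_0\Delta=w_+\mu-w_-L$.

For a vector $y$ with next value $y^+$, define
$$Py=\frac{1-z}{2z}(zy+y^+),\qquad Qy=\frac{1+z}{2z}(zy-y^+).$$
These satisfy
$$y-y^+=Py+Qy,\qquad y=\frac{Py}{1-z}+\frac{Qy}{1+z},\qquad [y]:=\langle Py,Qy\rangle=\frac{1-\rho}{4\rho}\big(\rho\|y\|^2-\|y^+\|^2\big). \tag{8}$$

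**Lemma A.1.** *For any weights $\lambda_i>0$, let $\mathcal E(r)=\frac{\rho-\epsilon}{\rho\epsilon}\operatorname{avg}\|r_i\|^2/\lambda_i$. Under (4), $\mathbb E\,\mathcal E(r^+)\le\epsilon\mathcal E(r-u)$, and*
$$\rho\mathcal E(r)-\epsilon\mathcal E(r-u)\ \ge\ F:=\frac{\|W\|^2}{\bar\lambda}-\operatorname{avg}\frac{\|u_i\|^2}{\lambda_i},\qquad W:=w_+Pg+w_-Qg-\sigma X .$$

*Proof.* The first claim is immediate from (4). Expanding the squares gives
$$\frac{\rho-\epsilon}{\rho\epsilon}\big(\rho\|r_i\|^2-\epsilon\|r_i-u_i\|^2\big)=\Big\|cr_i+\frac szu_i\Big\|^2-\|u_i\|^2 . \tag{9}$$
By (4) and (8), the vectors $cr_i+\frac szu_i$ have average $cg+\frac sz(g-g^+)-\sigma X=W$. Divide (9) by $\lambda_i$, average, and apply Cauchy–Schwarz. ∎

### A.2 Worst-case instances

A *pattern* for a method consists of admissible functions on $\mathbb R^m$, all minimized at $0$, and a deterministic sequence $(x_k,r_{i,k})$ whose associated variables satisfy (4). Its initial errors are arbitrary.

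**Lemma A.2.** *Every pattern appears as the first $m$ coordinates of a run on $\mathbb R^{m+1}$ with the standard initialization and one deterministic admissible compressor. For EF it is delayed by two steps.*

*Proof.* Add a coordinate $y$, and add $h_iy^2/2$ to $f_i$, where $h_i\in(\mu_i,L_i)$. Start from $y_0=M>0$ and make no compression error in this coordinate. Then $y_k=q^kM$, with $q=1-\eta\bar h$.

For EF, the last coordinates of the compressor inputs are $\eta h_iq^kM$. For EF21, they are $h_iM$ at initialization and $-\eta\bar hh_iq^kM$ afterwards. In each case these are countably many distinct nonzero polynomials in $(h_1,\dots,h_n)$. For a generic choice of the $h_i$, their values are distinct and nonzero. We may therefore prescribe $\mathcal C$ separately at each input of the run, and let it be the identity elsewhere.

For $M$ large, any fixed errors in $\mathbb R^m\times\{0\}$ are admissible in the first two compression rounds. For EF21, this lets us choose the $r_{i,0}$ freely.

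For EF, start the first $m$ coordinates at $0$. In those coordinates $g_1=0$, $x_1=-\eta\bar r_1$ and $g_2=-\nabla f(x_1)$. Since $\nabla f$ is onto, the choice of the $r_{i,1}$ can produce any $g_2$. The $r_{i,2}$ are then chosen freely.

From there, prescribe the errors of the pattern. They remain admissible because the extra coordinate only increases the norm of each input. ∎

The next lemma uses scalar quadratics. Quadratic instances are also the source of tightness in Berg Thomsen et al. (2026).

**Lemma A.3.** *For both methods, $\rho_{\mathcal M}(\eta)\ge\frac14(\tau+\sqrt{\tau^2+4s})^2$. Moreover, $\rho_{\mathcal M}(\eta)>z^2$ whenever $\sigma\ge w_+\mu$ or $\sigma\le w_-L$.*

*Proof.* Take $f_i(x)=h_ix^2/2$ on $\mathbb R$, with either $h_i=\mu_i$ for all $i$ or $h_i=L_i$ for all $i$. Let $h=\bar h$ and $r_i^+=-s(r_i-u_i)$. Then $(g,\bar r)$ evolves by the matrix
$$\begin{pmatrix}1-\eta h&\eta h\\ s\eta h&-s(1+\eta h)\end{pmatrix},$$
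whose characteristic polynomial is $\pi_h(t)=t^2-(1-s-(1+s)\eta h)t-s$.

Both eigenvalues are real, and each eigenvector has $g\ne0$ and $g\ne\bar r$. So for each eigenvalue $t$, both methods have a pattern with $x_k=t^kx_0\ne0$. Lemma A.2 gives the first claim.

If $\sigma\ge w_+\mu$, then $\eta\mu<\frac c{w_+-1}=\frac{(1-z)(z+s)}{z(1+s)}$, which says that $\pi_\mu(z)<0$. If $\sigma\le w_-L$, then $\eta L>\frac c{w_-+1}=\frac{(1+z)(z-s)}{z(1+s)}$, which says that $\pi_L(-z)<0$. In either case some eigenvalue has modulus greater than $z$. ∎

We now build planar patterns. Fix $\nu_i\in(0,1]$. For $t\in(0,1)$, write $t'=1-t$ and $\delta_i=t'+\nu_i^2t$. With $\mathbf i=\sqrt{-1}$, set
$$v_i(t)=\frac{\mu_i\sqrt{t'}+\mathbf i\,\nu_iL_i\sqrt t}{\sqrt{t'}+\mathbf i\,\nu_i\sqrt t}=\mu_i+\frac{\Delta_i}{\delta_i}\big(\nu_i^2t+\mathbf i\,\nu_i\sqrt{tt'}\big). \tag{10}$$
This point lies on the boundary of $\mathcal B_i$. Define
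$$\tilde\mu_i=\operatorname{Re}v_i(t)-\sqrt{t/t'}\operatorname{Im}v_i(t)=\mu_i-\Delta_i\nu_i(1-\nu_i)\frac t{\delta_i},$$
$$\tilde L_i=\operatorname{Re}v_i(t)+\sqrt{t'/t}\operatorname{Im}v_i(t)=L_i-\Delta_i(1-\nu_i)\frac{t'}{\delta_i}\ \in[\mu_i,L_i].$$
Let $\tilde\mu,\tilde L$ be their averages, and put
$$\Psi(t)=\frac{\operatorname{avg}|v_i(t)|}{\sqrt{tt'}}-w_+\tilde\mu+w_-\tilde L .$$
When all $\nu_i=1$, $\Psi$ is the objective of (5) minus the constant $w_+\mu-w_-L$.

**Lemma A.4.** *Suppose that $\Psi$ and its derivative vanish at some $\theta\in(0,1)$. Then $\rho_{\rm EF}(\eta)\ge z^2$ for all $\eta>0$, with equality for at most one $\eta$. If all $\nu_i=1$, the same holds for EF21, with quadratic instances.*

*Proof.* **Convexity.** We have
$$\frac{|v_i(t)|^2}{tt'}=\Big(\frac{\mu_i^2}t+\frac{\nu_i^2L_i^2}{t'}\Big)\frac1{\delta_i}.$$
The first factor is strictly log-convex and the second is log-convex, so the square root is strictly convex. Also, $t/\delta_i$ is convex and $t'/\delta_i=1-\nu_i^2t/\delta_i$. Hence $-\tilde\mu_i$ and $\tilde L_i$ are convex. It follows that $\Psi$ is strictly convex, and $\Psi(t)>0$ for $t\ne\theta$.

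**Choice of $t$.** By Lemma A.3 we may assume that $w_-L<\sigma<w_+\mu$. The continuous function $t\mapsto t'w_+\tilde\mu+tw_-\tilde L$ tends to $w_+\mu$ at $0$ and to $w_-L$ at $1$. Choose $t$ where it equals $\sigma$. The case $t=\theta$ occurs for at most one $\eta$. Since $\sigma>w_-\tilde L$, we have $w_+\tilde\mu>w_-\tilde L$.

In $\mathbb R^2$, put
$$X=(\sqrt{t'},\sqrt t),\qquad u_i=(\tilde\mu_i\sqrt{t'},\ \tilde L_i\sqrt t),\qquad W=\operatorname{diag}(w_+,w_-)\bar u-\sigma X .$$
In the orthonormal basis formed by $X$ and $(-\sqrt t,\sqrt{t'})$, the coordinates of $u_i$ are the real and imaginary parts of $v_i(t)$. Thus $\|u_i\|=|v_i(t)|$, and (2) holds with equality. By the choice of $t$,
$$\|W\|=\sqrt{tt'}\,(w_+\tilde\mu-w_-\tilde L)=\operatorname{avg}\|u_i\|-\sqrt{tt'}\,\Psi(t)\le\operatorname{avg}\|u_i\| . \tag{11}$$

**The trajectory.** Let $R=\operatorname{diag}(1,-1)$, and set
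$$g=(I-zR)^{-1}\bar u,\qquad r_i=\frac1c\left(\frac{\|u_i\|}{\operatorname{avg}\|u_j\|}W-\frac szu_i\right).$$
Then $g-\bar u=zRg$. Also $c\bar r=cg-\sigma X$, which means $X=\eta(g-\bar r)$. By (9) and (11), $\rho\|r_i\|^2\le\epsilon\|r_i-u_i\|^2$. Hence the sequence $(zR)^k(X,u_i,g,r_i)$ satisfies (4).

**The functions for EF21.** Here all $\nu_i=1$. Take the quadratics with Hessians $\operatorname{diag}(\mu_i,L_i)$ and minimizer $0$, and let $x_k=(zR)^k(I-zR)^{-1}X$. The associated variables form the sequence just constructed.

**The functions for EF.** Let $p_i=(u_i-\mu_iX)/\Delta_i$, and let $\Pi_i$ be the projection onto the convex cone generated by $p_i$ and $Rp_i$. Take
$$f_i(x)=\frac{\mu_i}2\|x\|^2+\frac{\Delta_i}2\|\Pi_ix\|^2 .$$
The function $\frac12\|\Pi_ix\|^2$ is half the squared distance to the polar cone. It is convex and $1$-smooth, with gradient $\Pi_ix$. So $f_i$ is admissible and piecewise quadratic.

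Equality in (2) gives $\langle p_i,X-p_i\rangle=0$. Consequently,
$$\langle Rp_i,X-p_i\rangle=-2t(\tilde L_i-\mu_i)(L_i-\tilde L_i)/\Delta_i^2\le0 .$$
Therefore $\Pi_iX=p_i$ and $\nabla f_i(X)=u_i$. Since $\nabla f_i$ commutes with $zR$, the points $x_k=(zR)^kX$ give a pattern.

Lemma A.2 now yields $\rho_{\mathcal M}(\eta)\ge z^2$. If $t\ne\theta$, then $\|W\|<\operatorname{avg}\|u_i\|$. This inequality persists when $z$ is slightly increased with $X$, $u_i$ and $\eta$ fixed. The same construction then gives a strictly larger rate. ∎

### A.3 Proof of Theorem 3.1

Take $z=Z(\Sigma,\Delta,\Lambda)$ and $\eta=\eta_\star$. Write $\theta'=1-\theta$, and translate so that $x_\star=0$.

**Step 1: the parameters.** By (7) and the definition of $\eta_\star$,
$$w_+\mu-w_-L=\Lambda,\qquad w_+\mu-\sigma=\theta\Lambda,\qquad \sigma-w_-L=\theta'\Lambda . \tag{12}$$
Stationarity in (5), together with $\operatorname{avg}\lambda_i=\Lambda$, gives
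$$\operatorname{avg}\frac{\mu_i^2}{\lambda_i}=\theta^2\Lambda,\qquad \operatorname{avg}\frac{L_i^2}{\lambda_i}=\theta'^2\Lambda . \tag{13}$$
By Cauchy–Schwarz, $\theta\Lambda\ge\mu$ and $\theta'\Lambda\ge L$. Set
$$a_i=\frac{\mu_i}{\lambda_i},\qquad b_i=\frac{L_i}{\lambda_i},\qquad j_i=a_i+b_i\in(0,1],\qquad \omega_i=\frac{\Delta_i}{n\Delta},\qquad j=\sum_i\omega_ij_i .$$
From (13) we get $j\Delta=(1-2\theta)\Lambda$, so $\theta<\frac12$. We also get $(\theta\Lambda-\mu)-(\theta'\Lambda-L)=(1-j)\Delta\ge0$. Hence
$$\theta w_+-\theta'w_--1=\frac{(\theta\Lambda-\mu)w_+-(\theta'\Lambda-L)w_-}{\Lambda}\ge0 . \tag{14}$$

Define
$$k_i=2(\theta w_+-a_i),\qquad k_i'=2(\theta'w_-+b_i),\qquad \ell_i=2(\theta'w_++b_i),\qquad \ell_i'=2(\theta w_--a_i),$$
$$\chi=1-(1-2\theta)w_+-w_-,\qquad m_i=\frac{1-\rho}{2z}(k_i-k_i'),\qquad m_i'=\frac{(1+z)k_i'-(1-z)k_i}{2z}.$$
By (14) and $j_i\le1$, we have $m_i\ge0$. We have $m_i'\ge0$ because
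$$(1-z)k_i\le2\theta(z-\epsilon)/s\le2\theta'(z+\epsilon)/s\le(1+z)k_i' .$$

**Step 2: the Lyapunov function.** The function
$$\varphi_i(x)=\frac{f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle-\frac{\mu_i}2\|x\|^2}{\Delta_i}$$
is convex and $1$-smooth, and it vanishes with its gradient at $0$. Put
$$p_i=\nabla\varphi_i(x),\qquad q_i=x-p_i,\qquad p=\sum_i\omega_ip_i,\qquad D_i=\langle p_i,x\rangle-\varphi_i(x)-\tfrac12\|p_i\|^2 .$$
Inequality (1) with $y=0$ gives $D_i\ge0$. Define
$$\begin{aligned}N(x)={}&2\big(\Lambda\theta\theta'+\operatorname{avg}\mu_ib_i\big)\|x\|^2\\&+\operatorname{avg}\Delta_i\Big\{k_i\big(\|x\|^2-\|p_i\|^2-\|q_i\|^2\big)+\ell_i\|p_i\|^2+\ell_i'\|q_i\|^2+2\chi\|p_i-p\|^2\Big\},\end{aligned}$$
and
$$H=\frac{1-\rho}{4\rho}N-\operatorname{avg}\Delta_im_iD_i,\qquad G=\frac{\rho\epsilon\Lambda}{\rho-\epsilon}H . \tag{15}$$
Then $\mathcal V=\frac{\rho\epsilon\Lambda}{\rho-\epsilon}(H+\mathcal E)$. Since $\|p_i\|,\|q_i\|\le\|x\|$ and $0\le D_i\le\|x\|^2$, we have $|H(x)|\le C'\|x\|^2$, where $C'$ depends only on the parameters.

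**Step 3: the interpolation inequalities.** Apply (1) to $x$ and $x^+$. One ordering, and then the sum of both orderings, give
$$\langle p_i-p_i^+,q_i\rangle\ge D_i-D_i^+\ge\rho D_i-D_i^+,\qquad \langle p_i-p_i^+,q_i-q_i^+\rangle\ge0 .$$
Add these with multipliers $m_i$ and $m_i'$. Let $J_i=\langle p_i-p_i^+,Pq_i\rangle$ and $J_i'=\langle p_i-p_i^+,Qq_i\rangle$. Since $k_i=\frac{m_i}{1-z}+m_i'$ and $k_i'=\frac{m_i}{1+z}+m_i'$, identity (8) yields
$$k_iJ_i+k_i'J_i'\ge m_i(\rho D_i-D_i^+). \tag{16}$$

**Step 4: an identity for $F$.** Let $\xi_i=Pp_i$ and $\zeta_i=Qq_i$, with $\omega$-weighted means $\xi$ and $\zeta$. We have $g=\mu x+\Delta p$ and $p_i-p_i^+=\xi_i+Qx-\zeta_i$. By (12),
$$W=\Lambda(\theta Px-\theta'Qx)+\Delta(w_+\xi-w_-\zeta),\qquad u_i=\mu_iPx+L_iQx+\Delta_i(\xi_i-\zeta_i).$$
Insert these in $F$. The terms in $\|Px\|^2$ and $\|Qx\|^2$ cancel by (13), leaving
$$\begin{aligned}F={}&-2\big(\Lambda\theta\theta'+\operatorname{avg}\mu_ib_i\big)[x]+\frac{\Delta^2}\Lambda\|w_+\xi-w_-\zeta\|^2\\&+\operatorname{avg}\Delta_i\Big\{k_i\langle Px,\xi_i\rangle+k_i'\langle Qx,\zeta_i\rangle-\ell_i\langle Qx,\xi_i\rangle-\ell_i'\langle Px,\zeta_i\rangle-(b_i-a_i)\|\xi_i-\zeta_i\|^2\Big\}.\end{aligned}$$
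Since $Pq_i=Px-\xi_i$ and $Qp_i=Qx-\zeta_i$, the four inner products are
$$\begin{aligned}\langle Px,\xi_i\rangle&=J_i+\|\xi_i\|^2+\langle\xi_i,\zeta_i\rangle-[x]+[p_i]+[q_i],&\qquad\langle Qx,\xi_i\rangle&=[p_i]+\langle\xi_i,\zeta_i\rangle,\\ \langle Qx,\zeta_i\rangle&=J_i'+\|\zeta_i\|^2-\langle\xi_i,\zeta_i\rangle,&\langle Px,\zeta_i\rangle&=[q_i]+\langle\xi_i,\zeta_i\rangle .\end{aligned}$$
Also $[p_i-p]=-\langle\xi_i-\xi,\zeta_i-\zeta\rangle$. Substituting gives
$$F=\operatorname{avg}\Delta_i(k_iJ_i+k_i'J_i')-\frac{1-\rho}{4\rho}(\rho N-N^+)+\Delta S, \tag{17}$$
with residual
$$S=\frac\Delta\Lambda\|w_+\xi-w_-\zeta\|^2+\sum_i\omega_i\Big\{S_0(\xi_i,\zeta_i)+T_{j_i}(\xi_i,\zeta_i)-2\chi\langle\xi_i-\xi,\zeta_i-\zeta\rangle\Big\},$$
where
$$S_0(\xi,\zeta)=(2\theta w_+-3)\|\xi\|^2+(2\theta'w_--1)\|\zeta\|^2+2\chi\langle\xi,\zeta\rangle,$$
$$T_j(\xi,\zeta)=(1+j)\|\xi-\zeta\|^2+2(1-j)\|\xi\|^2 .$$

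**Step 5: the residual is nonnegative.** We have $2\theta'w_-\ge1$, and then $2\theta w_+\ge3$ by (14). Jensen's inequality, applied to the two squares in $S_0$, gives
$$S\ge\frac\Delta\Lambda\|w_+\xi-w_-\zeta\|^2+S_0(\xi,\zeta)+\sum_i\omega_iT_{j_i}(\xi_i,\zeta_i).$$
Consider the quadratic form
$$M=\frac\Delta\Lambda\|w_+\xi-w_-\zeta\|^2+S_0(\xi,\zeta)+T_j(\xi,\zeta).$$
Let $\Gamma=1+\Delta w_-/\Lambda\ge1$. By (12) and $j\Delta=(1-2\theta)\Lambda$,
$$1+\Delta w_+/\Lambda=\kappa\Gamma,\qquad w_+-j=\kappa\,(w_--j+2\theta'\Lambda/L).$$
The coefficients of $\|\xi\|^2$, $\|\zeta\|^2$ and $2\langle\xi,\zeta\rangle$ in $M$ are respectively $\kappa\Gamma(w_+-j)$, $\Gamma(w_-+j)$ and $-\kappa\Gamma(w_-+j)$. Hence
$$M=\Gamma\Big[(w_-+j)\|\zeta-\kappa\xi\|^2+2\Big(\frac{\theta'\Lambda}L-j\Big)\kappa^2\|\xi\|^2\Big]\ \ge\ T_j(\kappa\xi,\zeta).$$
Next, $1/(1+j_i)\le1-j_i/2$ because $0\le j_i\le1$. Cauchy–Schwarz then gives
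$$\sum_i\omega_iT_{j_i}(\xi_i,\zeta_i)\ge\sum_i\omega_i(1+j_i)\|\xi_i-\zeta_i\|^2\ge\frac2{2-j}\|\xi-\zeta\|^2 .$$
Combining these bounds,
$$\begin{aligned}S&\ge T_j(\kappa\xi,\zeta)-T_j(\xi,\zeta)+\frac{2}{2-j}\|\xi-\zeta\|^2\\&=(1+j)\|\zeta-\kappa\xi\|^2+2(1-j)(\kappa^2-1)\|\xi\|^2-\frac{j(1-j)}{2-j}\|\zeta-\xi\|^2 .\end{aligned}$$
Finally, $\|\zeta-\xi\|^2\le2\|\zeta-\kappa\xi\|^2+2(\kappa-1)^2\|\xi\|^2$. Since $\frac{j(1-j)}{2-j}\le\min\{\frac14,1-j\}$ and $(\kappa-1)^2\le\kappa^2-1$, we obtain $S\ge0$.

Lemma A.1, (16) and (17) now give, for every state $(x,r)$,
$$H(x^+)+\epsilon\mathcal E(r-u)\le\rho\big(H(x)+\mathcal E(r)\big). \tag{18}$$
This proves the contraction of $\mathcal V$.

**Step 6: positivity of $G$.** Let $y_0=x$ and $y_{l+1}=y_l-\eta\nabla f(y_l)$. By (12) and $\theta\Lambda\ge\mu$,
$$\frac{cL}{1+z}<w_-L<\sigma\le(w_+-1)\mu<\frac{c\mu}{1-z}.$$
Thus $1-z<\eta\mu<\eta L<1+z$. By (2), gradient descent contracts distances by the factor $\max\{|1-\eta\mu|,|1-\eta L|\}<z$. Therefore $\rho^{-l}H(y_l)\to0$.

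Apply (18) at each state $(y_l,0)$, use $\operatorname{avg}\|u_i\|^2/\lambda_i\ge\|\bar u\|^2/\Lambda$, and sum with weights $\rho^{-l}$. This gives
$$\rho H(x)\ge\frac{\rho-\epsilon}{\rho\Lambda}\sum_{l\ge0}\rho^{-l}\|\nabla f(y_l)-\nabla f(y_{l+1})\|^2\ge\frac{(\rho-\epsilon)(1-\rho)}{\rho\Lambda}\|\nabla f(x)\|^2 .$$
The last step is Cauchy–Schwarz, since the differences sum to $\nabla f(x)$. This completes (i), and shows that $\rho_{\rm EF21}(\eta_\star)\le\rho_\star$.

**Step 7: tightness.** Take all $\nu_i=1$. By (5) and (12), $\Psi$ has minimum value $0$, attained at $\theta$. Lemma A.4 gives $\rho_{\rm EF21}(\eta)\ge\rho_\star$ for all $\eta$, with equality for at most one step size. By (i), that step size is $\eta_\star$. ∎

### A.4 Proof of Theorem 3.3

Take $z=\sqrt{\rho_\diamond}$. In this proof $\lambda_i=|v_i|$, and $\mathbb C$ carries the real inner product of $\mathbb R^2$.

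**Step 1: optimality conditions.** By (7), the points $v_i$ maximize $\operatorname{avg}|v_i|+w_0\operatorname{Im}v-w_1|v|$ over the disks, and the maximum is zero:
$$\bar\lambda+w_0\operatorname{Im}v=w_1|v| . \tag{19}$$
The gradient of this objective in $v_i$ is $\gamma_i/n$, where
$$\gamma_i=\frac{v_i}{|v_i|}+w_0\mathbf i-w_1\frac v{|v|}.$$
Its imaginary part satisfies $\operatorname{Im}\gamma_i\ge w_--1>0$. So $v_i$ lies on the boundary of $\mathcal B_i$, and
$$\gamma_i=\alpha_i(v_i-\Sigma_i/2)\quad\text{for some }\alpha_i>0 . \tag{20}$$
In particular, $\operatorname{Im}v_i>0$. Let $K=w_0/\operatorname{Im}v-w_1/|v|$, which is positive because $w_0>w_1$. The imaginary part of (20) reads
$$\alpha_i-\frac1{\lambda_i}=K\,\frac{\operatorname{Im}v}{\operatorname{Im}v_i}>0 . \tag{21}$$

**Step 2: a nonnegative quadratic form.** For real scalars $X$ and $u_i$, define
$$\Omega(X,u)=\frac{w_1}{|v|}\bar u^2-\frac{w_0}{\operatorname{Im}v}(\bar u-X\operatorname{Re}v)^2-\operatorname{avg}\frac{u_i^2}{\lambda_i}+\operatorname{avg}\alpha_i(u_i-\mu_iX)(u_i-L_iX).$$
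By (21) and Cauchy–Schwarz,
$$\Omega(0,u)=K\Big(\operatorname{Im}v\cdot\operatorname{avg}\frac{u_i^2}{\operatorname{Im}v_i}-\bar u^2\Big)\ge0,$$
with equality at $u_i=\operatorname{Im}v_i$. Since each $v_i$ is a boundary point, (19) gives
$$\Omega\big(1,(\operatorname{Re}v_i)_i\big)+\Omega\big(0,(\operatorname{Im}v_i)_i\big)=w_1|v|-w_0\operatorname{Im}v-\bar\lambda=0 .$$
So $\Omega(1,\cdot)$ vanishes at $(\operatorname{Re}v_i)_i$. Its gradient also vanishes there, by the real part of (20). Consequently,
$$\Omega(X,u)=\Omega\big(0,(u_i-X\operatorname{Re}v_i)_i\big)\ge0 .$$
Summing over coordinates and using (2), we obtain for vectors
$$\operatorname{avg}\frac{\|u_i\|^2}{\lambda_i}+\frac{w_0}{\operatorname{Im}v}\|\bar u-X\operatorname{Re}v\|^2\le\frac{w_1}{|v|}\|\bar u\|^2 . \tag{22}$$

**Step 3: contraction.** At $\eta=\eta_\diamond$ we have $\sigma=w_0\operatorname{Re}v$. Hence
$$w_1(Pg-Qg)=W-w_0(\bar u-X\operatorname{Re}v).$$
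Cauchy–Schwarz with the weights in (19) gives
$$\frac{w_1}{|v|}\|Pg-Qg\|^2\le\frac{\|W\|^2}{\bar\lambda}+\frac{w_0}{\operatorname{Im}v}\|\bar u-X\operatorname{Re}v\|^2 .$$
Now $\|Pg-Qg\|^2=\|\bar u\|^2-4[g]$. Together with (22), this yields
$$F\ge-\frac{4w_1}{|v|}[g]=-\frac{\rho-\epsilon}{s\rho|v|}\big(\rho\|g\|^2-\|g^+\|^2\big).$$
Apply Lemma A.1 and multiply by $\eta^2\rho\epsilon|v|/(\rho-\epsilon)$. This proves (i).

**Step 4: tightness.** Let $o(t)=2\sqrt{tt'}+\mathbf i(1-2t)$, which has modulus one. Choose $\theta\in(0,1)$ with $o(\theta)=v/|v|$. This $\theta$ need not be the minimizer in (5). As $\nu_i$ ranges over $(0,\infty)$, formula (10) covers the open upper half of the boundary of $\mathcal B_i$. Choose $\nu_i>0$ with $v_i(\theta)=v_i$.

We first check that $\nu_i\le1$. By (10),
$$\Big\langle v_i-\frac{\Sigma_i}2,\ o(\theta)\Big\rangle=\frac{\Delta_i\sqrt{\theta\theta'}}{\delta_i}(\nu_i-1)(\nu_i\theta+\theta').$$
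By (20) and (19), $\nu_i-1$ therefore has the sign of
$$\langle\gamma_i,o(\theta)\rangle=\Big\langle\frac{v_i}{|v_i|},o(\theta)\Big\rangle-\frac{\bar\lambda}{|v|}\le0, \tag{23}$$
where we used $\bar\lambda\ge|v|$.

The definitions of $\tilde\mu_i$ and $\tilde L_i$ give
$$\sqrt{tt'}\,\Psi(t)=\operatorname{avg}\Big(|v_i(t)|+\big\langle w_0\mathbf i-w_1o(t),\ v_i(t)\big\rangle\Big). \tag{24}$$
The right side vanishes at $\theta$ by (19). Its derivative there is
$$\operatorname{avg}\langle\gamma_i,\dot v_i(\theta)\rangle-w_1\langle\dot o(\theta),v\rangle .$$
This is zero, since $\gamma_i$ is normal to the circle on which $v_i(t)$ moves, and $\dot o(\theta)$ is orthogonal to $o(\theta)$. Lemma A.4 applies, and together with (i) it proves (ii). ∎

### A.5 Proof of Corollary 3.4

If all $\kappa_i$ agree, Theorem 4.1(ii), proved independently below, shows that the two methods have the same rate at every step size.

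Suppose they do not all agree, and keep the notation of Appendix A.4. Assume first that all $\nu_i=1$. Then (23) is an equality for every $i$, which forces all $v_i$ to have the same argument. But in that case
$$\arg v_i=\arctan\big(\kappa_i\sqrt{\theta/\theta'}\big)-\arctan\sqrt{\theta/\theta'},$$
which is strictly increasing in $\kappa_i$. This is a contradiction, so some $\nu_i\ne1$.

Let $\psi(y)=|y|+\langle w_0\mathbf i-w_1o(\theta),y\rangle$, and let $y\ne v_i$ lie on the boundary of $\mathcal B_i$. The bound $|y|\le(|y|^2+\lambda_i^2)/(2\lambda_i)$, with (20) and (21), gives
$$\psi(y)-\psi(v_i)\le\langle\gamma_i,y-v_i\rangle+\frac{|y-v_i|^2}{2\lambda_i}=-\frac12\Big(\alpha_i-\frac1{\lambda_i}\Big)|y-v_i|^2<0 .$$
So replacing every $\nu_i$ by $1$ makes (24) strictly negative at $\theta$. By (5), this implies $\Lambda<w_+\mu-w_-L$ at $z=\sqrt{\rho_\diamond}$. By (7), $\sqrt{\rho_\diamond}>Z(\Sigma,\Delta,\Lambda)$. ∎

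### A.6 Proofs of Theorem 4.1 and Corollary 4.2

On $(s,\infty)$, the left side of (6) increases from $0$ to infinity. The right side decreases from infinity, since $\tau>0$. Thus $\rho=\hat\rho(\eta)$ is well defined. Replacing each $f_i$ by $\eta f_i$, we may assume that $\eta=1$.

**Part (i).** For a tuple $y=(y_i)$, put
$$\|y\|_*^2=\operatorname{avg}\frac\Sigma{\Sigma_i}\|y_i\|^2,\qquad y_i^\circ=y_i-\frac{\Sigma_i}\Sigma\bar y .$$
Then $\|y\|_*^2=\|\bar y\|^2+\|y^\circ\|_*^2$. By (4), it suffices to show that
$$\Phi:=\rho\,\mathcal U_s-s\|g-\bar u\|^2-\epsilon\|r-u\|_*^2\ge0 .$$
Let $m=(1+s)\bar u-(1-s)X$. Using $X=g-\bar r$ and completing squares,
$$\begin{aligned}\Phi={}&\frac{\rho-s}{1+s}\Big\|sg+\bar r+\frac{s\,m}{\rho-s}\Big\|^2+(\rho-\epsilon)\Big\|r^\circ+\frac{\epsilon\,u^\circ}{\rho-\epsilon}\Big\|_*^2\\&+\frac{s(\rho-s)}{1+s}\|X\|^2-\frac{s\rho\,\|m\|^2}{(1+s)(\rho-s)}-\frac{\rho\epsilon\,\|u^\circ\|_*^2}{\rho-\epsilon}.\end{aligned} \tag{25}$$
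By (2), $u_i=\frac12(\Sigma_iX+y_i)$ with $\|y_i\|\le\Delta_i\|X\|$. Hence $\|\bar y\|\le\Delta\|X\|$, and
$$\|m\|\le\Big|\frac{(1+s)\Sigma}2-(1-s)\Big|\,\|X\|+\frac{1+s}2\|\bar y\|,\qquad \|u^\circ\|_*^2\le\frac{\Sigma^2K_1\|X\|^2-\|\bar y\|^2}4 .$$
Insert these bounds in the second line of (25). The result decreases with $\|\bar y\|$, because $\frac{s(1+s)}{\rho-s}>\frac\epsilon{\rho-\epsilon}$. At $\|\bar y\|=\Delta\|X\|$, the bound on $\|m\|$ equals $\tau\|X\|$, and the result is zero by (6). So $\Phi\ge0$.

Equality is attained from a suitable state. Take $X\ne0$ and scalar quadratics with all curvatures equal to $\mu_i$, or all equal to $L_i$, whichever attains $\tau$. Choose $g$ and $r$ with $g-\bar r=X$ so that both squares in (25) vanish, and use $\mathcal C(x)=(1+s)x$. Thus $\hat\rho(\eta)$ is the exact one-step factor of $\mathcal U_s$.

**Part (ii).** If $K_1=K_2$, then (6) reads $\rho-s=\tau\sqrt\rho$. Its solution is the lower bound of Lemma A.3.

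**Part (iii).** Let $K_1>K_2$. Consider the tuples $(g,r,u)$ that satisfy $\mathcal U_s=1$ and (2), with $X=g-\bar r$. Their vectors span at most $2n+1$ dimensions, so we may treat them as a compact set.

Suppose that $\Phi=0$ at such a tuple. Then both squares in (25) vanish. We must have $X\ne0$, since otherwise $u$, $g$ and $r$ would all be zero. The vanishing of the first square gives
$$(1+s)g=X-\frac{s\,m}{\rho-s},\qquad(1+s)g^+=sX-\frac{\rho\,m}{\rho-s}.$$
Therefore
$$\Phi_1:=\rho\|g\|^2-\|g^+\|^2=\frac{\rho-\epsilon}{(1+s)^2}\Big(\|X\|^2-\frac{\rho\|m\|^2}{(\rho-s)^2}\Big)>0 .$$
The inequality holds because $\|m\|\le\tau\|X\|$, while (6) gives $(\rho-s)^2>\rho\tau^2$.

So $\Phi\ge0$ on a compact set, and $\Phi_1>0$ wherever $\Phi=0$. For small $\delta>0$, the function $\Phi+\delta\Phi_1$ then has a positive minimum on this set. By homogeneity, $\mathcal U_{s+\delta}$ has a one-step factor strictly below $\rho$. ∎

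**Proof of Corollary 4.2.** The number $\frac12(\tau+\sqrt{\tau^2+4s})$ is less than one exactly when $\tau<1-s$.

If $(1+s)\eta L\ge2(1-s)$, then $\tau\ge1-s$, and Lemma A.3 gives $\rho_{\mathcal M}(\eta)\ge1$.

Otherwise, replace each $\mu_i$ by $L_i/\max_j\kappa_j$. This enlarges the function classes and makes all condition numbers equal. For the new constants $\tau<1-s$, so Theorem 4.1(ii) gives $\rho_{\mathcal M}(\eta)<1$. ∎
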